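\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\B}{\mathbb B}
\newcommand{\Sp}{\mathbb S^{d-1}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ind}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{Step #1.}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\title{Sharp dimension-free exponents for sliced Wasserstein estimation in random coefficient models}
\author{Claude}
\date{Autonomous unpublished manuscript}
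\maketitle

\begin{abstract}
We study the estimation of a compactly supported coefficient distribution in a $d$-dimensional linear random coefficient model, under the sliced $2$-Wasserstein distance. The available rates have exponents of order $1/d$. When the covariate direction has a density bounded below, we attain $n^{-1/6}$ in every dimension and show that no larger exponent is valid for all $d$. When this density may vanish to order ten or more, as it can in models with an intercept, we determine the minimax exponent in every dimension. Our main tool is an inequality for incidences between points and slabs.
\end{abstract}

\section{Introduction}

Let $(X,Y,\beta)$ follow the linear random coefficient model (RCM)
\begin{equation}\label{eq:model}
Y=\ip{\beta}{X},
\end{equation}
where $X$ and $\beta$ are independent random vectors in $\R^d$ and $d\ge2$. From $n$ independent copies of $(X,Y)$ we wish to recover the law $\mu_\beta$ of $\beta$. Each observation reveals one projection of one draw from this law.

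The nonparametric problem goes back to \citet{BH}, and its treatment by minimum distance to \citet{BM}. For smooth coefficient densities, rates of convergence were obtained by \citet{HKM}, \citet{HM}, and \citet{GG}. Without smoothness, \citet{Ch} recently found a logarithmic minimax rate in the $1$-Wasserstein distance for designs that miss an open set of directions.

The closest work is that of \citet{LYH}, whose assumptions and loss we adopt. They measure error by the sliced Wasserstein distance $SW_2$. When the density of $X/\|X\|$ is bounded below, their Theorem 4.2 gives the rate $n^{-1/(d+5)}$ for $d\le5$ and $n^{-1/(2d-1)}$ for $d\ge6$. It gives slower rates when the density may vanish to order $1/\alpha$. They leave the minimax rate open, and we know of no better published bounds in this setting.

This paper improves both parts of that theorem and supplies lower bounds. In the first case, the minimax exponent is $1/4$ for $d\le4$, exceeds $1/6$ for every $d$, and converges to $1/6$ as $d\to\infty$. In the second case, it equals $3\alpha/(2+4\alpha)$ for every $d$ when $\alpha\le1/10$, and is at least $1/8$ otherwise. Our estimators do not use the design density. Unlike the estimator of \citet{LYH}, they come with no practical algorithm.

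Several tools are borrowed. We use sign tests as in \citet{Ya}, Maurey's sampling argument \citep{Pi}, and balancing weights in the spirit of \citet{HW}. Lemma \ref{lem:scales} is a relative of the multiscale transport bound in \citet[Theorem 1.3 and Lemma 4.1]{Zi}. The proof of our incidence inequality follows the strategy of \citet{CPZ} for points and lines in the plane: pass to Lipschitz branching functions, choose a box in phase space, and combine an initial estimate with a Fourier bound there. The lower bounds use the parity construction of \citet{Ch}, and a product set aligned with a quadric as in Valtr's example \citep[see][]{IS}.

\medskip\noindent{\bf Paper organization.} Section \ref{sec:method} defines the estimators. Section \ref{sec:theory} states the assumptions and the upper and lower bounds. The Appendix contains the proofs.

\medskip\noindent{\bf Notation.} We write $\|\cdot\|$ for the Euclidean norm, $\B$ for the closed unit ball, $e_1,\dots,e_d$ for the coordinate vectors, and $\sigma$ for the uniform probability measure on $\Sp$. The image of $\mu$ under $x\mapsto\ip xV$ is $\mu^V$, and
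\[
SW_2^2(\mu,\nu)=\int W_2^2(\mu^V,\nu^V)\dd\sigma(V),
\]
where $W_2$ is the $2$-Wasserstein distance. Put $\tilde X=X/\|X\|$ and $\tilde Y=Y/\|X\|$. Positive constants $C,c$ may change from line to line. They depend only on $d$, on a parameter $\epsilon\in(0,1)$, and on the constants in the assumptions. Throughout, $n\ge4$.

\section{Method}\label{sec:method}

Suppose that $\mu_\beta$ is supported on $\B$; any known support radius reduces to this case by rescaling $Y$. We fit a measure to the data through finitely many test functions.

A \emph{probe} is a Borel function $\gamma:\Sp\times[-1,1]\to\R$, continuously differentiable in its second argument, whose envelope
\[
G_\gamma(V)=\sup_y\big\{|\gamma(V,y)|+n^{-1}|\partial_y\gamma(V,y)|\big\}
\]
satisfies $\int G_\gamma^2\dd\sigma\le1$. Its back-projection $\phi_\gamma(x)=\int\gamma(V,\ip xV)\dd\sigma(V)$ is $n$-Lipschitz on $\B$. A \emph{dictionary} is a nonrandom list of at most $n^3$ finite families of probes. For $\gamma$ in the family $\mathcal F$, set
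\[
k_\gamma=\log(n|\mathcal F|),\qquad \varepsilon_\gamma=\sqrt{k_\gamma/n},\qquad
\bar\gamma(V,y)=\gamma(V,y)\ind\{G_\gamma(V)\le1/\varepsilon_\gamma\}.
\]
Maxima over $\gamma$ run over the dictionary. To minimize a criterion will mean to come within $1$ of its infimum. This can be done measurably, and with a finitely supported output.

The first estimator reweights the sample so that the directions look uniform. Let $\hat w\in\R^n$ minimize
\[
\mathcal I(w)=\max_\gamma\Big[\frac1{\varepsilon_\gamma}\sup_{x\in\B}\Big|\frac1n\sum_iw_i\bar\gamma(\tilde X_i,\ip x{\tilde X_i})-\phi_\gamma(x)\Big|+\frac1n\sum_iw_i^2G_{\bar\gamma}^2(\tilde X_i)\Big].
\]
Then let $\hat\mu$ minimize, over probability measures $\mu$ on $\B$,
\begin{equation}\label{eq:est1}
\max_\gamma\frac1{\varepsilon_\gamma}\Big|\frac1n\sum_i\hat w_i\bar\gamma(\tilde X_i,\tilde Y_i)-\int\phi_\gamma\dd\mu\Big|.
\end{equation}

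The second estimator is meant for vanishing design densities. It uses no weights, and only probes with $G_\gamma\le1$. Let $\mathcal V_\gamma=\{V:G_\gamma(V)>0\}$ and $n_\gamma=|\{i:\tilde X_i\in\mathcal V_\gamma\}|$, and let $\tilde\mu$ minimize
\begin{equation}\label{eq:est2}
\max_\gamma\frac1{\sqrt{k_\gamma(1+n_\gamma)}}\Big|\sum_i\Big\{\gamma(\tilde X_i,\tilde Y_i)-\int\gamma(\tilde X_i,y)\dd\mu^{\tilde X_i}(y)\Big\}\Big|.
\end{equation}
The two dictionaries are constructed in Section \ref{sec:upperproofs}.

\section{Theory}\label{sec:theory}

\subsection{Assumptions}

The following are Assumptions 4.1--4.4 of \citet{LYH}. The last two are alternatives.

\begin{assumption}\label{as:iid}
The triples $(X_i,Y_i,\beta_i)$, $i\le n$, are independent copies of a triple satisfying \eqref{eq:model}, with $X$ independent of $\beta$.
\end{assumption}

\begin{assumption}\label{as:compact}
For a known $R<\infty$, we have $\|\beta\|\le R$ almost surely.
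\end{assumption}

\begin{assumption}\label{as:below}
$\tilde X$ has a density $f$ with respect to $\sigma$, and $f\ge\tau_0>0$.
\end{assumption}

\begin{assumption}\label{as:vanish}
$\tilde X$ has a density $f$ with respect to $\sigma$, and there are $\tau_0,\rho_0,C_{\tilde X},\alpha>0$ with the following property. For $0<\tau\le\tau_0$, the set $\{f\le\tau\}$ is contained, up to a null set, in a closed set $D(\tau)$. For $0<\rho\le\rho_0$, every point of $\Sp$ is within $C_{\tilde X}\tau^\alpha+\rho$ of
$L(\rho,\tau)=\{V\in\Sp:\dist(V,D(\tau))\ge\rho\}$.
\end{assumption}

The next proposition records one consequence of Assumption \ref{as:vanish} and its main example. For that example, \citet[Proposition 4.1]{LYH} obtain $\alpha=1/(\kappa+1)$.

\begin{proposition}\label{prop:design}
\begin{itemize}
\item[(i)] Under Assumption \ref{as:vanish}, $\sigma(f\le\tau)\le C\tau^\alpha$ for all $\tau>0$.
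\item[(ii)] Let $X=(1,Z)$, where $Z$ has a density at least $c(1+\|z\|)^{-\kappa}$ on $\R^{d-1}$, and multiply $(X,Y)$ by an independent random sign. Then $f(V)\ge c|V_1|^{\kappa-d}$. Consequently Assumption \ref{as:below} holds if $\kappa\le d$, and Assumption \ref{as:vanish} holds with $\alpha=1/(\kappa-d)$ if $\kappa>d$.
\end{itemize}
\end{proposition}

\subsection{Estimation}

Define
\[
a_d=\frac14\quad\text{for }2\le d\le4,\qquad a_d=\frac16+\frac1{6d-12}\quad\text{for }d\ge5 .
\]

\begin{theorem}\label{thm:upper}
Let Assumptions \ref{as:iid} and \ref{as:compact} hold. For every $\epsilon\in(0,1)$ there are dictionaries, depending only on $(n,d,\epsilon)$, with the following properties.
\begin{itemize}
\item[(i)] Under Assumption \ref{as:below},
\[
\E[SW_2(\mu_\beta,\hat\mu)]\le Cn^{-a_d+\epsilon}.
\]
In particular, the rate $n^{-1/6}$ is attained in every dimension.
\item[(ii)] Under Assumption \ref{as:vanish},
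\[
\E[SW_2(\mu_\beta,\tilde\mu)]\le Cn^{-\min\{\frac18,\frac{3\alpha}{2+4\alpha}\}+\epsilon}.
\]
\end{itemize}
\end{theorem}

The exponents of \citet{LYH} are at most $1/7$ in case (i) and at most $\min\{1/14,\alpha/4\}$ in case (ii), and both tend to zero as $d$ grows. Theorem \ref{thm:upper} therefore gains a power of $n$ for every $d$ and $\alpha$.

\begin{remark}
The exponent $1/6$ has an informal explanation. An error $1/N$ in a projected distribution function costs order $1/N$ in $W_2^2$ only near a slab of mass $O(1/N)$. Such slabs can be located from $N$ draws of $\beta$. This suggests an effective dimension $N$, and the balance $1/N=\sqrt{N/n}$ gives $SW_2^2\approx n^{-1/3}$. The obstacle is that much mass may lie just outside a nearly empty slab. Lemma \ref{lem:incidence} limits the locations where this can happen.
\end{remark}

\subsection{Optimality}

Let $\mathfrak M_n(f)$ be the minimax value of $\E[SW_2]$ under Assumptions \ref{as:iid} and \ref{as:compact} when $\tilde X$ has the known density $f$.

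\begin{theorem}\label{thm:lower}
The following hold for all sufficiently large $n$.
\begin{itemize}
\item[(i)] If $f\equiv1$, then $\mathfrak M_n(f)\ge cn^{-1/4}$. For $d\ge12$, moreover,
\[
\mathfrak M_n(f)\ge c\,n^{-\frac16-\frac7{9d-15}}(\log n)^{-C}.
\]
\item[(ii)] If $f(V)\propto|V_1|^{1/\alpha}$, which satisfies Assumption \ref{as:vanish}, then
\[
\mathfrak M_n(f)\ge c\,n^{-\frac{3\alpha}{2+4\alpha}}(\log n)^{-3/2}.
\]
\end{itemize}
\end{theorem}

Thus $1/6$ is the largest exponent attainable for all $d$ under Assumption \ref{as:below}. If the $\beta_i$ were observed, their empirical measure would attain $n^{-1/4}$, since $W_2^2\le2RW_1$ on $[-R,R]$. Observing only projections leaves this exponent unchanged for $d\le4$ and strictly lowers it for $d\ge12$.

Under Assumption \ref{as:vanish}, the two theorems give the same exponent for all $d\ge2$ and $\alpha\le1/10$. For example, take $X=(1,Z)$, with the density of $Z$ proportional to $(1+\|z\|^2)^{-\kappa/2}$ and $\kappa\ge d+10$. The minimax rate is then $n^{-3/\{2(\kappa-d+2)\}+o(1)}$.

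We do not determine the exact exponent for a fixed $d\ge5$ in case (i), or for $\alpha>1/10$ in case (ii). Our constants depend on $d$; only the exponents are dimension-free.

\appendix
\section{Proofs}

\subsection{Proofs of results concerning the assumptions}

\begin{proof}[Proof of Proposition \ref{prop:design}]
(i) We may assume that $\rho_0\le1$ and that $\tau$ is small. Put
\[
\Phi(V)=\max_{U\in L(\rho_0,\tau)}\ip UV=1-\tfrac12\dist^2(V,L(\rho_0,\tau)).
\]
On $D(\tau)$, this function takes values in an interval $I\subset[0,1-\rho_0^2/2]$ of length at most $C\tau^\alpha$. Its spherical gradient satisfies $\|\nabla\Phi\|^2=1-\Phi^2$ almost everywhere. Its $1$-homogeneous extension is convex, so $\Delta_{\Sp}\Phi+(d-1)\Phi$ is a nonnegative measure, of mass $(d-1)\int\Phi\dd\sigma$. Hence $\Delta_{\Sp}\Phi$ has total variation at most $2(d-1)$. With $J(y)=|I\cap(-\infty,y]|$, integration by parts gives
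\[
\frac{\rho_0^2}2\,\sigma(\Phi\in I)\le\int_{\{\Phi\in I\}}\|\nabla\Phi\|^2\dd\sigma=-\int J(\Phi)\,\Delta_{\Sp}\Phi\le2(d-1)|I|.
\]

(ii) The map $z\mapsto V=(1,z)/\|(1,z)\|$ has surface Jacobian $V_1^d$, and $1+\|z\|\le\sqrt2/V_1$. This gives the bound on $f$. For $\kappa>d$, take $D(\tau)=\{|V_1|\le(\tau/c)^\alpha\}$ and small $\tau_0,\rho_0$. Moving away from the equator along a meridian reaches $L(\rho,\tau)$ within distance $C\tau^\alpha+\rho$.
\end{proof}

\subsection{Proofs of results concerning estimation}\label{sec:upperproofs}

Take $R=1$. We index hyperplanes by $H=(V,t)\in\mathbb H=\Sp\times[-1,1]$, and write $\mathrm dH=\mathrm d\sigma(V)\dd t$ and $\ell_H(x)=\ip xV-t$. A \emph{scale pair} $(h,r)$ consists of powers of two with $1/n\le h\le r\le1$. Fix an $n^{-3}$-net $\mathcal G\subset\B$ with $\log|\mathcal G|\le C\log n$.

\begin{lemma}\label{lem:scales}
There are smooth functions $\chi_{h,r}$ supported on $[-3,3]$, with derivatives of each order bounded uniformly in $(h,r)$ and vanishing moments of orders $0,\dots,d-1$, such that all probability measures $\mu,\nu$ on $\B$ satisfy
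\begin{equation}\label{eq:scales}
SW_2^2(\mu,\nu)\le\frac Cn+C\sum_{(h,r)}h\int\Big(|u_{h,r}|-\frac{c\,m_h}{\log n}\Big)_+\dd H .
\end{equation}
Here $u_{h,r}(H)=\int\chi_{h,r}(\ell_H/r)\dd(\mu-\nu)$ and $m_h(H)=(\mu+\nu)\{|\ell_H|\le h/2\}$.
\end{lemma}

\begin{proof}
Let $F,G$ be the distribution functions of $\mu^V,\nu^V$. Their monotone coupling $(S,T)$ has $\mathbb P(S\le x,T>y)=(F(x)-G(y))_+$. Integrating over $x<y$ gives
\begin{equation}\label{eq:w2}
W_2^2(\mu^V,\nu^V)=4\int_0^1\!\!\int_{-1}^1\big[(F(t-h)-G(t+h))_++(G(t-h)-F(t+h))_+\big]\dd t\dd h .
\end{equation}
Let $\Theta$ be the distribution function of a smooth even density that is positive exactly on $(-1,1)$, and put $\Theta_h=\Theta(\cdot/h)$. For $|s-t|\le h$,
\[
F(t-h)-G(t+h)=F(s)-G(s)-\mu^V(t-h,s]-\nu^V(s,t+h].
\]
Average this identity against $\Theta_h'(t-s)\dd s$, and repeat with $\mu,\nu$ exchanged. The integrand of \eqref{eq:w2} is then seen to be at most $(|\bar u_h|-cm_h)_+$, where $\bar u_h=\int\Theta_h(-\ell_H)\dd(\mu-\nu)$. That integrand is nonincreasing in $h$, so
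\[
SW_2^2(\mu,\nu)\le C/n+C\sum_hh\int(|\bar u_h|-cm_h)_+\dd H,
\]
with $h$ ranging over the powers of two in $[1/n,1]$.

Choose $\varphi\in C_c^\infty(-1,1)$ with integral one and vanishing moments of orders $1,\dots,d$. Set $\Theta_{h,h}=\Theta_h$, and $\Theta_{h,r}=\Theta_h*r^{-1}\varphi(\cdot/r)$ for $r>h$. For $r<1$, the function defined by $\chi_{h,r}(-y/r)=\Theta_{h,r}(y)-\Theta_{h,2r}(y)$ has the stated properties. Let $\chi_{h,1}(-y)=\Theta_{h,1}(y)$ on $[-2,2]$, the only range that matters, and extend it so that it has these properties too. Then $\bar u_h=\sum_ru_{h,r}$. Dividing $cm_h$ among these $O(\log n)$ terms proves \eqref{eq:scales}.
\end{proof}

In the next two proofs we fix a scale pair, drop the subscripts of $u$, $m$ and $\chi$, and write $\chi_H=\chi(\ell_H/r)$. Each pair contributes at most $n+2$ families to the dictionary. Their members are probes after division by a constant $C(d)$, which we leave implicit.

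\begin{proof}[Proof of Theorem \ref{thm:upper}(i)]
\step1 We first show that, for any dictionary, with probability at least $1-C/n$,
\begin{equation}\label{eq:conc}
\Big|\int\phi_\gamma\dd(\mu_\beta-\hat\mu)\Big|\le C\varepsilon_\gamma\quad\text{for all }\gamma.
\end{equation}
Consider $w_i=1/f(\tilde X_i)$. The summands in the first average of $\mathcal I(w)$ are bounded by $1/(\tau_0\varepsilon_\gamma)$ and have variance at most $1/\tau_0$. Their mean differs from $\phi_\gamma(x)$ by at most $\int G_\gamma\ind\{G_\gamma>1/\varepsilon_\gamma\}\dd\sigma\le\varepsilon_\gamma$. The summands in the second average lie in $[0,(\tau_0\varepsilon_\gamma)^{-2}]$ and have mean at most $1/\tau_0$. Apply Bernstein's inequality with failure probability $e^{-Ck_\gamma}$, and take a union bound over $\gamma$ and $x\in\mathcal G$. The first average is $Cn^{3/2}$-Lipschitz in $x$, so $\mathcal I(w)\le C$ with probability at least $1-C/n$. On this event $\mathcal I(\hat w)\le C$.

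Now condition on the covariates, which determine $\hat w$. The weighted average in \eqref{eq:est1} has conditional mean within $C\varepsilon_\gamma$ of $\int\phi_\gamma\dd\mu_\beta$. By Hoeffding's inequality and a union bound, it is within $C\varepsilon_\gamma$ of that mean for all $\gamma$, except with probability $1/n$. Thus \eqref{eq:est1} is at most $C$ at $\mu_\beta$, hence at $\hat\mu$, and \eqref{eq:conc} follows.

We work on this event. Let $\mu,\nu$ be the roundings of $\mu_\beta,\hat\mu$ to $\mathcal G$, and put $\Lambda(\phi)=\int\phi\dd(\mu-\nu)$. Rounding changes $SW_2$ by at most $2n^{-3}$, and $|\Lambda(\phi_\gamma)|\le C\varepsilon_\gamma$ still holds. None of the families below depends on $\mu$ or $\nu$.

\step2 We begin with a bound that is useful for large $r$. On cubes of side $rn^{-\epsilon}$, Taylor polynomials of degree $\lceil1/\epsilon\rceil$ approximate $\chi_H$ within $C/n$. So $u$ is determined, within $C/n$, by $p\le C(n^\epsilon/r)^d$ bounded local moments of $\mu-\nu$. Rounding these moments to multiples of $1/(np)$ gives a fixed set of $e^{Cp\log n}$ functions $u'$, one of which satisfies $\|u-u'\|_\infty\le C/n$. Include the family
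\begin{equation}\label{eq:sign}
\gamma(V,y)=\frac1r\int_{-1}^1\sign u'(V,t)\,\chi\Big(\frac{y-t}r\Big)\dd t ,
\end{equation}
whose envelopes are bounded by $C$. Since $r\Lambda(\phi_\gamma)=\int u\sign u'\dd H$,
\begin{equation}\label{eq:coarse}
\int|u|\dd H\le Cr\sqrt{p\log n/n}+C/n\le Cn^{d\epsilon}r^{1-d/2}n^{-1/2}.
\end{equation}

\step3 Let $\mathcal H$ be the real Sobolev space with norm
\[
\|\phi\|_{\mathcal H}^2=r^{-d}\int_{\R^d}(1+r^2\|\xi\|^2)^{d+1}|\hat\phi(\xi)|^2\dd\xi\asymp\sum_{|\mathbf j|\le d+1}r^{2|\mathbf j|-d}\|\partial^{\mathbf j}\phi\|_{L^2}^2 .
\]
Fourier inversion in polar coordinates writes each $\phi\in\mathcal H$ as $\phi_\gamma$, with
$\gamma(V,y)=c_d\int_\R|s|^{d-1}\hat\phi(sV)e^{\mathrm isy}\dd s$ for almost every $V$. Since $\int|s|^{d-1}(1+r^2s^2)^{-d}\dd s=Cr^{-d}$ and $1/n\le r$, the Cauchy--Schwarz inequality gives $\int G_\gamma^2\dd\sigma\le C\|\phi\|_{\mathcal H}^2$. Hence $\Lambda$ has norm at most $C$ on $\mathcal H$. Also, we may include any finite $\mathcal F\subset\mathcal H$, after normalization, as a family, and then
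\begin{equation}\label{eq:sob}
\Lambda(\phi)^2\le C\|\phi\|_{\mathcal H}^2\log(n|\mathcal F|)/n\qquad(\phi\in\mathcal F).
\end{equation}

For $\psi\in L^2(\mathbb H)$ put $T\psi=\int\psi(H)\chi_H\dd H$. Let $\hat\psi$ be the Fourier transform of $\psi$ in $t$. Then
\[
|\widehat{T\psi}(sV)|\le C|s|^{1-d}\,r|\hat\chi(rs)|\,\big(|\hat\psi(V,s)|+|\hat\psi(-V,-s)|\big).
\]
Smoothness and the vanishing moments make $|s|^{1-d}(1+s^2)^{d+1}|\hat\chi(s)|^2$ bounded. Plancherel's identity therefore yields
\begin{equation}\label{eq:T}
\|T\psi\|_{\mathcal H}^2\le Cr\|\psi\|_{L^2}^2 .
\end{equation}

\step4 Let $N=\lceil n^{1/3}\rceil$. To each $z\in\mathcal G^N$ attach a weight that favors nearly empty slabs:
\[
g(H)=\frac1{1+|\{j:|\ell_H(z_j)|\le h/2\}|},\qquad b_s(x)=\int g(H)\ind\{|\ell_H(x)|\le s\}\dd H .
\]
Fix a grid of cubes of side $r$, and put $r'=(3+2\sqrt d)r$. By Lemma \ref{lem:incidence}, with $A=Cn^\epsilon\ge1$, every $E\subset\B$ with at most one point per cube satisfies
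\begin{equation}\label{eq:inc}
\sum_{x\in E}b_{r'}(x)\le\frac{Ar}h\sum_{x\in E}b_{h/2}(x)+\frac{Ar}{h^{3/2}}|E|^{1/2}.
\end{equation}
Call $x\in\mathcal G$ \emph{exceptional} if $b_{r'}(x)>2A(r/h)b_{h/2}(x)+\theta$, where $\theta=r/(h^2N)$. Let $E$ contain one exceptional point from each cube that has one. Applying \eqref{eq:inc} to $E_\lambda=\{x\in E:b_{r'}(x)\ge\lambda\}$ gives $|E_\lambda|\le4A^2r^2/(h^3\lambda^2)$. Hence
\begin{equation}\label{eq:trace}
\sum_{x\in E}b_{r'}(x)=\theta|E_\theta|+\int_\theta^\infty|E_\lambda|\dd\lambda\le8A^2Nr/h .
\end{equation}
Choose a smooth $\zeta:\R^d\to[0,1]$ that equals one on the cubes meeting $E$, vanishes outside their concentric triples, and satisfies $|\partial^{\mathbf j}\zeta|\le Cr^{-|\mathbf j|}$ for $|\mathbf j|\le d+1$. It is determined by $z$. Split $u=u_1+u_2$, where
\[
u_1(H)=\Lambda(\zeta\chi_H),\qquad u_2(H)=\Lambda((1-\zeta)\chi_H).
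\]

\step5 To bound $u_1$, define $S:L^2(\mathbb H)\to\mathcal H$ by $S\psi=\zeta\,T(\sqrt g\,\psi)$. Multiplication by $\zeta$ is bounded on $\mathcal H$, so $\|S\|_{\rm op}^2\le Cr$ by \eqref{eq:T}. Moreover $\|\zeta\chi_H\|_{\mathcal H}^2\le C|\{x\in E:|\ell_H(x)|\le r'\}|$. By \eqref{eq:trace},
\[
\|S\|_{\rm HS}^2=\int g\,\|\zeta\chi_H\|_{\mathcal H}^2\dd H\le CA^2Nr/h .
\]
Let $s_1\ge s_2\ge\cdots$ be the singular values of $S$, with orthonormal singular vectors $\phi_j\in\mathcal H$. For each $l\le n$ include one family: the union over $z$ of a $1/2$-net, of size at most $5^l$, of the unit sphere in the span of $\phi_1,\dots,\phi_l$. By \eqref{eq:sob},
\[
\sum_{j\le l}\Lambda(\phi_j)^2\le C(l+N\log n)/n .
\]
This also holds for $l>n$, because $\Lambda$ is bounded. Since $\sqrt g\,u_1=S^*\Lambda$, summation by parts gives
\begin{equation}\label{eq:u1}
\int gu_1^2\dd H=\sum_js_j^2\Lambda(\phi_j)^2\le C\,\frac{\|S\|_{\rm HS}^2+\|S\|_{\rm op}^2N\log n}n\le\frac{CA^2r\log n}{hN^2}.
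\end{equation}

\step6 To handle $u_2$, put $N'=N/h$ and consider the functions
\[
u'(H)=\frac1{N'}\sum_{j\le N'}\big\{[(1-\zeta)\chi_H](y_j)-[(1-\zeta)\chi_H](y_j')\big\},\qquad y,y'\in\mathcal G^{N'}.
\]
If $y_j\sim\mu$ and $y_j'\sim\nu$ are independent, then $u'$ has mean $u_2$. No point with $\zeta<1$ is exceptional, and $\int b_{h/2}\dd(\mu+\nu)=\int gm\dd H$. A variance computation thus shows that some $u'$ satisfies
\begin{equation}\label{eq:u2}
\int g(u_2-u')^2\dd H\le\frac C{N'}\int_{\{\zeta<1\}}b_{r'}\dd(\mu+\nu)\le\frac{CAr}N\int gm\dd H+\frac{Cr}{hN^2}.
\end{equation}
Let $\psi=\sqrt g\,u'/\|\sqrt g\,u'\|_{L^2}$, with $0/0=0$. Include the family of all functions $T(\sqrt g\,\psi)$, indexed by $(z,y,y')$. Its log-cardinality is at most $CN'\log n$. By the triangle inequality,
\[
\|\sqrt g\,u\|_{L^2}\le\Lambda(T(\sqrt g\,\psi))+2\|\sqrt g\,(u-u')\|_{L^2}.
\]
The square of the first term on the right is at most $CrN'\log n/n$, by \eqref{eq:sob} and \eqref{eq:T}. With \eqref{eq:u1} and \eqref{eq:u2}, we obtain for every $z$
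\begin{equation}\label{eq:weighted}
\int gu^2\dd H\le CA^2\log n\Big\{\frac r{hN^2}+\frac rN\int gm\dd H\Big\}.
\end{equation}

\step7 Average \eqref{eq:weighted} over independent $z_j\sim(\mu+\nu)/2$. The count defining $g(H)$ is binomial with parameters $N$ and $m(H)/2$, so $(1+Nm)^{-1}\le\E_zg\le2/(Nm)$. Hence
\[
\int\frac{u^2}{1+Nm}\dd H\le\frac{CA^2r\log n}{hN^2}.
\]
For $a>0$ we have $(|u|-am)_+\le a/N+Nu^2/\{4a(1+Nm)\}$. Taking $a=c/\log n$ bounds the $(h,r)$ term of \eqref{eq:scales} by $CA^2(\log n)^2r/N$. Together with \eqref{eq:coarse}, this term is at most
\[
Cn^{(d+1)\epsilon}\min\{rn^{-1/3},\,r^{2-d/2}n^{-1/2}\}.
\]
For $d\le4$ the minimum is at most $n^{-1/2}$. For $d\ge5$ it is largest at $r=n^{-1/(3d-6)}$, where it equals $n^{-2a_d}$. Sum over the $O(\log^2n)$ scale pairs and rename $\epsilon$. The event excluded in Step 1 contributes at most $C/n$ to the risk.
\end{proof}

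\begin{proof}[Proof of Theorem \ref{thm:upper}(ii)]
We may assume $\tau_0\le1$. Assumption \ref{as:vanish} then persists when $\alpha$ is decreased, so it suffices to treat $\alpha\le1/10$. Put $\mu=\mu_\beta$, $\nu=\tilde\mu$ and $J(V)=r^{-1}\int_{-1}^1|u(V,t)|\dd t\le C$. The $(h,r)$ term of \eqref{eq:scales} is at most $r^2\int J\dd\sigma$.

\step1 Hoeffding's inequality, conditionally on the covariates, bounds \eqref{eq:est2} by $C$ at $\mu$ and hence at $\nu$. Combining this with the binomial Chernoff bound, we have with probability at least $1-C/n$, for all $\gamma$,
\begin{equation}\label{eq:conc2}
\Big|\sum_i\int\gamma(\tilde X_i,\cdot)\dd(\mu-\nu)^{\tilde X_i}\Big|\le C\sqrt{k_\gamma(1+n_\gamma)},\qquad n\int_{\mathcal V_\gamma}f\dd\sigma\le2n_\gamma+Ck_\gamma .
\end{equation}

\step2 Let $\lambda\in[1/n,1]$ be a power of two, and let $N=\lceil C\log n/(r\lambda^2)\rceil$ with $C$ large. We claim that some function $u'(H)=N^{-1}\sum_j\{\chi_H(y_j)-\chi_H(y_j')\}$, with $y,y'\in\mathcal G^N$, satisfies
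\begin{equation}\label{eq:maurey}
r^{-1}\int_{-1}^1|u-u'|(V,t)\dd t\le\lambda/4\quad\text{for all }V.
\end{equation}
Draw $y_j\sim\mu$ and $y_j'\sim\nu$ independently. For fixed $V$, the left side has mean at most $C/\sqrt{rN}$, and changing one draw changes it by at most $C/N$. It is also $C/r$-Lipschitz in $V$. The bounded differences inequality on an $n^{-3}$-net of $\Sp$, followed by rounding the draws to $\mathcal G$, proves the claim.

Define $J'$ from $u'$ as $J$ was defined from $u$. Include the family, indexed by $(y,y')$, of probes \eqref{eq:sign} multiplied by $\ind\{J'(V)>3\lambda/4\}$. When \eqref{eq:maurey} holds, $\mathcal V_\gamma\supset\{J>\lambda\}$ and $\int\gamma(V,\cdot)\dd(\mu-\nu)^V\ge\lambda/2$ on $\mathcal V_\gamma$. So \eqref{eq:conc2} gives $n_\gamma\le Ck_\gamma/\lambda^2$, where $k_\gamma\le CN\log n$, and then
\[
\int_{\{J>\lambda\}}f\dd\sigma\le\frac{C\log^2n}{nr\lambda^4}.
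\]
Summing over $\lambda$ gives $\int J^4f\dd\sigma\le C\log^3n/(nr)$. Proposition \ref{prop:design}(i) gives $\int_{\{f>\tau\}}f^{-1/3}\dd\sigma\le C\tau^{\alpha-1/3}$. By H\"older's inequality, for every $\tau>0$,
\begin{equation}\label{eq:holder}
\int_{\{f>\tau\}}J\dd\sigma\le C(nr)^{-1/4}\tau^{(3\alpha-1)/4}\log n .
\end{equation}

\step3 Let $r_*=n^{-\alpha/(1+2\alpha)}$. For $r\le r_*$, use \eqref{eq:holder} and Proposition \ref{prop:design}(i) with $\tau=r_*^{1/\alpha}$. They give $r^2\int J\dd\sigma\le Cr_*^3\log n$.

For $r>r_*$, put $s=crn^{-\epsilon}$ with $c$ small, and apply Assumption \ref{as:vanish} with $\rho=C_{\tilde X}\tau^\alpha=s/4$. Every cap of radius $s$ then contains a cap of radius $s/4$ on which $f>\tau$ almost everywhere. In local coordinates on the larger cap, $u(\cdot,t)$ is within $Cn^{-2}$ of a polynomial of degree $\lceil2/\epsilon\rceil$. The $L^1$ norms of such a polynomial on the two caps are comparable. Summing over a cover of bounded overlap and integrating in $t$ gives $\int J\dd\sigma\le C\int_{\{f>\tau\}}J\dd\sigma+C/n$. Since $1/\alpha\ge10$, \eqref{eq:holder} now yields
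\[
r^2\int J\dd\sigma\le Cn^{\epsilon/\alpha}n^{-1/4}r^{(10-1/\alpha)/4}\le Cn^{\epsilon/\alpha}r_*^3 .
\]
Sum over the scale pairs, take square roots, and rename $\epsilon$.
\end{proof}

\subsection{Proofs of results concerning optimality}

We use Assouad's lemma \citep[Lemma 24.3]{vdV} in the following form. Let $\mu_\omega$, $\omega\in\{0,1\}^M$, satisfy
\begin{equation}\label{eq:assouad}
SW_2^2(\mu_\omega,\mu_{\omega'})\ge\varDelta\,|\{j:\omega_j\ne\omega_j'\}|/M .
\end{equation}
Suppose that changing one bit changes the law of one observation by at most $C/n$ in squared Hellinger distance. Then $\mathfrak M_n(f)\ge c\sqrt\varDelta$. By rescaling, supports of radius $C(d)$ are allowed.

Let $K=2\lceil\log_2n\rceil$. Let $Z^0$ and $Z^1$ be $\mathrm{Bin}(K,1/2)$ variables conditioned to be even and odd, respectively. Independently, let $\xi\in\R^d$ have independent coordinates, each a sum of $K$ independent uniform variables on $[-1,1]$. The laws of $aZ^0+b\xi_1$ and $aZ^1+b\xi_1$ differ by
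\[
2^{1-K}\big\{(\delta_0-\delta_a)*\mathrm{Unif}[-|b|,|b|]\big\}^{*K},
\]
and the measure in braces has total variation norm at most $|a|/|b|$. As in \citet[Section 4]{Ch}, this gives
\begin{equation}\label{eq:parity}
\mathrm{TV}(aZ^0+b\xi_1,\ aZ^1+b\xi_1)\le2^{-K}\quad\text{if }|a|\le|b|.
\end{equation}
We also have
\begin{equation}\label{eq:imbalance}
|\mathbb P(Z^0>K/2)-\mathbb P(Z^1>K/2)|=2^{1-K}\binom{K-1}{K/2}\ge cK^{-1/2}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:lower}(i)]
For the first bound, take $M=1$ and two laws on $\{e_1,-e_1\}$ that give $e_1$ the masses $1/2\pm1/(4\sqrt n)$. Then \eqref{eq:assouad} holds with $\varDelta=cn^{-1/2}$.

For the second, we place thin caps along the unit sphere. A background measure on the coordinate axes will hide their projections while leaving a gap through the middle of each.

\step1 Choose $h$ so that $1/h$ is an even integer and $K^{2d-2}h^{(3d-5)/2}\asymp1/n$. Put $\delta=C_0K\sqrt h$ and $\rho=c_0\sqrt h/K$, with $C_0$ large and $c_0$ small. Constants in $O(\cdot)$ depend only on $d$. Let $\mathcal S$ be the set of $v\in\Sp$ with $v_d>0$ and $v_i\in\delta\Z\cap[1/(2\sqrt d),1/\sqrt d]$ for $i<d$. It is $\delta$-separated and has $M\asymp\delta^{1-d}$ points, all with $v_d\ge1/\sqrt d$.

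For $v\in\mathcal S$ and $j\in\{0,1\}$, let $\pi_{v,j}$ be the law of
\[
\beta=(1+hZ)v+\sqrt h\,(\xi-\ip\xi vv),\qquad Z=Z^j-\tfrac{K+1}2+U,
\]
where $U$ is independent and uniform on $[-1/4,1/4]$. Then $|Z|\le K$, $\dist(Z,\Z)\ge1/4$, and the density of $Z$ is at most $2$. With $\vartheta=\|V-v\|$,
\begin{equation}\label{eq:cap}
\ip\beta V=1+hZ+O(\vartheta^2+K\sqrt h\,\vartheta),\qquad \ip\beta V\le1+Kh-\vartheta^2/2+K\sqrt{dh}\,\vartheta .
\end{equation}

Let $W_i$ be obtained from $[1/(4\sqrt d),2]$ by removing those $w$ for which
\begin{equation}\label{eq:holes}
\dist(w^2,2h\Z)<c_0h\quad\text{and, if }i<d,\quad\dist(w,\delta\Z)<\rho .
\end{equation}
Let $\mu_*$ be the law of $e_I/w$, where $I$ is uniform on $\{1,\dots,d\}$ and $w$ is uniform on $W_I$. Define
\[
\mu_\omega=\frac12\mu_*+\frac1{2M}\sum_{v\in\mathcal S}\pi_{v,\omega_v}.
\]
For $\min_iV_i\ge1/(3\sqrt d)$ and $|t-1|\le1/4$, call $(V,t)$ \emph{open} if $w=V_i/t$ satisfies \eqref{eq:holes} for every $i$. The density of $\mu_*^V$ at $t$ is zero if $(V,t)$ is open, and at least $c$ otherwise.

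\step2 Consider a change of the bit $\omega_v$. If both $\|V-v\|$ and $\|V+v\|$ exceed $2\sqrt{dh}$, then some coordinate of $V-\ip Vvv$ has absolute value at least $\sqrt h$. By \eqref{eq:parity}, the projected laws are then within $2^{-K}$ in total variation.

By symmetry it remains to treat $\vartheta\le2\sqrt{dh}$. Let $t=\ip\beta V$ be a possible value under $\pi_{v,0}$ or $\pi_{v,1}$, so that $t=1+O(Kh)$. We claim that $(V,t)$ is not open. Suppose that it is. For $i<d$, the point of $\delta\Z$ nearest to $V_i/t$ is $v_i$, so $|V_i-v_i|\le2\rho$. Hence $\vartheta=O(\rho)$, and \eqref{eq:cap} gives
\[
t^{-2}=1-2hZ+O(c_0h).
\]
As $1\in2h\Z$, this number is at distance at least $h/2-O(c_0h)$ from $2h\Z$. But $t^{-2}=\sum_i(V_i/t)^2$ is within $dc_0h$ of $2h\Z$. For small $c_0$ this is a contradiction.

The background density is thus at least $c$ wherever the two projected densities differ. The densities of $\pi_{v,j}^V$ are at most $C/h$, so the squared Hellinger distance in direction $V$ is at most $C/(hM^2)$. After integration over $V$, it is at most
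\[
Ch^{(d-3)/2}M^{-2}+2^{1-K}\le CK^{2d-2}h^{(3d-5)/2}+2^{1-K}\le C/n .
\]

\step3 Let $\mathcal A_v$ be the set of $V\in\Sp$ such that $V_d>0$ and, for $i<d$,
\[
|V_i-v_i|<\rho/2,\qquad\dist(V_i^2,2h\Z)<c_0h/(2d).
\]
These sets are disjoint, and $\sigma(\mathcal A_v)\ge c\rho^{d-1}$ because $\rho/h\to\infty$. Fix $V\in\mathcal A_v$. Then $V_d^2=1-\sum_{i<d}V_i^2$ is within $c_0h/2$ of $2h\Z$. For a small $c_1>0$, all $(V,t)$ with $|t-1|\le c_1h$ are therefore open.

By \eqref{eq:cap}, the projection of the cap at $v$ stays at distance at least $h/8$ from $1$, on the side given by the sign of $Z$. Every other cap has $\vartheta\ge\delta/2$, and so projects below $1-h$ when $C_0$ is large. Thus no $\mu_\omega^V$ charges $[1-c_1h,1+c_1h]$. By \eqref{eq:imbalance}, the masses to the right of this interval differ by at least $c/(M\sqrt K)$ when $\omega_v\ne\omega_v'$. That much mass must cross the interval, so $W_2^2(\mu_\omega^V,\mu_{\omega'}^V)\ge ch^2/(M\sqrt K)$.

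Hence \eqref{eq:assouad} holds with $\varDelta=c\rho^{d-1}h^2K^{-1/2}\ge ch^{(d+3)/2}K^{-d}$. The result follows from the choice of $h$, since $\frac{d+3}{6d-10}=\frac16+\frac7{9d-15}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}(ii)]
Let $M=\lceil n^{\alpha/(1+2\alpha)}\rceil$ and $h=1/(KM)$. Let $\mu_\omega$ be the law of
\[
K^{-1}\xi_1e_1+h(2Kj+Z^{\omega_j})e_2,\qquad j\text{ uniform on }\{1,\dots,M\}.
\]
Inequality \eqref{eq:parity} applies when $|V_1|\ge1/M$, and the other directions have design probability at most $CM^{-1-1/\alpha}$. Changing one bit therefore changes the law of an observation by at most $M^{-1}(CM^{-1-1/\alpha}+2^{-K})\le C/n$ in total variation. The squared Hellinger distance is at most twice this.

The directions with $|V_1|\le h/8$ and $|V_2|\ge1/2$ have $\sigma$-measure at least $ch$. In these directions, the term involving $\xi_1$ moves a projection by at most $h/8$. If $\omega_j\ne\omega_j'$, parity then places the $j$th component of $\mu_\omega^V$ at distance at least $h/4$ from the support of $\mu_{\omega'}^V$. So \eqref{eq:assouad} holds with $\varDelta=ch^3$.
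\end{proof}

\subsection{Auxiliary lemmas}

We need the double large sieve \citep[Lemma 2.4]{BI}. Let $\omega',\Gamma'$ be finitely supported measures on $[-1,1]^{d-1}$, with masses $|\omega'|,|\Gamma'|$. For functions $F_1,F_2$ of modulus at most one and $\xi\in\R$, it gives
\begin{equation}\label{eq:sieve}
\Big|\iint F_1(x)F_2(v)e^{\mathrm i\xi\ip xv}\dd\omega'\dd\Gamma'\Big|^2\le C(1+|\xi|)^{d-1}|\omega'|\,|\Gamma'|\,\sup_Q\omega'(Q)\,\sup_Q\Gamma'(Q),
\end{equation}
where $Q$ ranges over cubes of side $1/(1+|\xi|)$.

Let $\mathbb U=[-1/2,1/2)^{d-1}$. For a point $P=(x,z)$ and a hyperplane $H=(v,t)$, both in $\mathbb U\times[-1,1]$, put $\Delta(P,H)=z+\ip xv-t$. For a measure $\omega$, let $\omega^*(s)$ be the supremum of its masses on balls of radius $s$. The next lemma says that the density of incidences can drop only if the points or the hyperplanes are concentrated.

\begin{lemma}\label{lem:onescale}
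Let $\omega,\Gamma$ be finitely supported probability measures on $\mathbb U\times[-1,1]$. Put $\Pi=\omega\otimes\Gamma$ and $p(s)=\Pi(|\Delta|\le s)$. Let $\epsilon\in(0,1)$ and $0<s\le d+2$, and suppose that
\begin{equation}\label{eq:growth}
p(\lambda s)\le\max\{\lambda^{1+\epsilon},\lambda^{d+1}\}\,p(s)\quad\text{for all }\lambda\ge s^\epsilon .
\end{equation}
Then $p(s)^2\le C(d,\epsilon)\,s^{-d-1-\epsilon}\,\omega^*(s)\Gamma^*(s)$.
\end{lemma}

\begin{proof}
Suppose that $p(s)^2s^{d+1+\epsilon}/\{\omega^*(s)\Gamma^*(s)\}\to\infty$ along a sequence of examples. Since $\omega^*(s),\Gamma^*(s)\ge cs^d$, we have $s\to0$, and eventually $p:=p(s)\ge s^d$. Write $F\lessapprox G$ for $F\le s^{-o(1)}G$, uniformly in all other variables.

\step1 We first make the configuration uniform. Let $q=2^{\lceil\sqrt{\log(1/s)}\rceil}$. For $a\in[0,1]$, let $\mathcal D_a$ partition $\mathbb U$ into cubes whose side is the largest power of $1/q$ not exceeding $s^a$. These partitions are nested, their sides are $s^{a+o(1)}$, and only $O(\sqrt{\log(1/s)})$ of them are distinct. With $\mathcal D_a(x)$ the cube containing $x$, put
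\begin{align*}
\mathsf A_a(P,H)&=\omega\{P':x'\in\mathcal D_a(x),\ |\Delta(P',H)|\le(d+1)s\},\\
\mathsf B_b(P,H)&=\Gamma\{H':v'\in\mathcal D_b(v),\ |\Delta(P,H')|\le(d+1)s\}.
\end{align*}
The pairs with $|\Delta|\le s$ and $\min(\mathsf A_1,\mathsf B_1)\le s^{3d}$ have mass at most $2s^{3d}|\mathcal D_1|=o(p)$. Sort the other pairs with $|\Delta|\le s$ by the dyadic sizes of all $\mathsf A_a$ and $\mathsf B_b$. There are $s^{-o(1)}$ classes. So there are a set $\Omega_0\subset\{|\Delta|\le s\}$ and numbers $A_a,B_b$ with
\[
\Pi(\Omega_0)=\delta p,\quad\delta=s^{o(1)},\qquad A_a\le\mathsf A_a\le2A_a,\quad B_b\le\mathsf B_b\le2B_b\quad\text{on }\Omega_0 .
\]
Here $A_0,B_0\ge\delta p/2$, while $A_1\le C\omega^*(s)$ and $B_1\le C\Gamma^*(s)$. Therefore
\begin{equation}\label{eq:surplus}
A_1B_1\lessapprox s^{d+1+\epsilon}A_0B_0 .
\end{equation}

Let $a<a'$, and fix $H$ and $Q\in\mathcal D_a$. The set of $P$ with $x\in Q$ and $(P,H)\in\Omega_0$ has mass $\lessapprox s^{-(d-1)(a'-a)}A_{a'}$. If it is nonempty, the set of $P$ with $x\in Q$ and $|\Delta|\le(d+1)s$ has mass at least $A_a$. Summing over $Q$ and $H$ and using $p((d+1)s)\le Cp$, we get
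\[
s^{(d-1)(a'-a)}A_a\lessapprox A_{a'}\le2A_a .
\]
The same holds for $B$. Along a subsequence, $\log A_a/\log s$ and $\log B_b/\log s$ therefore converge uniformly to Lipschitz functions $\mathfrak a(a)$ and $\mathfrak b(b)$. By \eqref{eq:surplus}, $\mathfrak a'(a)+\mathfrak b'(1-a)\ge d+1+\epsilon$ on a set of positive measure.

Let $\eta=\epsilon/8$, and fix $N_0>(d+1)/\eta$ such points in $(0,1)$. Then fix a large integer $I\ge1/\epsilon$ and put
\[
K=s^{-1/I},\qquad a_i=i/I,\qquad b_i=1-a_{i+1},
\]
so that $s^{a_i+b_i}=Ks$. Call $i\in\{0,\dots,I-1\}$ \emph{good} if $[a_i,a_{i+1})$ contains a chosen point. For $I$ large there are $N_0$ good indices, and by differentiability each satisfies
\begin{equation}\label{eq:good}
A_{a_i+l}B_{b_i+l}\lessapprox K^\eta s^{(d+1+\epsilon)l}A_{a_i}B_{b_i}\qquad(0\le l\le2/I).
\end{equation}

\step2 Next we prune $\Omega_0$. Take $Q\in\mathcal D_{a_i}$, a cube $W\in\mathcal D_{b_i}$ with center $v_W$, and an interval $J$ from the grid of length $Ks$. They define the \emph{box of type $i$}
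\[
\{(P,H):x\in Q,\ v\in W,\ z+\ip x{v_W}\in J\}.
\]
Each box is a product set, and the boxes of one type partition all pairs. A \emph{row} of a box consists of its pairs with a given $H$, and a \emph{column} of those with a given $P$. Put $\delta'=\delta/\log(1/s)$. Starting from $\Omega=\Omega_0$, apply the following rules for as long as possible.
\begin{itemize}
\item[(R1)] Delete a row of a type $i$ box if it meets $\Omega$ in a nonempty set of $\omega$-mass less than $\delta'A_{a_i}$. Do the same for a column, with $\Gamma$-mass and $\delta'B_{b_i}$.
\item[(R2)] If (R1) does not apply, delete a box of good type $i$ if it meets $\Omega$ in a nonempty set whose $x$-coordinates occupy at most $K^\eta A_{a_i}/A_{a_{i+1}}$ cubes of $\mathcal D_{a_{i+1}}$.
\end{itemize}
For fixed $i,H,Q$, the pairs with $|\Delta|\le s$ lie in $O(1)$ boxes, because $z+\ip x{v_W}=\Delta+t-\ip x{v-v_W}$. Comparing each deleted row with the set defining $\mathsf A_{a_i}$, and each deleted column with the set defining $\mathsf B_{b_i}$, shows that (R1) removes total mass at most $CI\delta'p((d+1)s)=o(\delta p)$.

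\step3 We show that (R2) also removes mass $o(\delta p)$. Consider a box just before its deletion. Let $\Omega'$ be its intersection with $\Omega$, and write $\pi=\Pi(\Omega')$, $A=A_{a_i}$ and $B=B_{b_i}$.

Split $\Omega'$ by the cube $\mathcal D_{a_{i+1}}(x)$ and by subintervals of $J$ of length $s$. If $(P,H)$ and $(P',H')$ lie in one piece, then $|\Delta(P',H)|\le2s+(d-1)s^{a_{i+1}+b_i}=(d+1)s$. Each piece thus has mass at most $4A_{a_{i+1}}B$, and so
\begin{equation}\label{eq:initial}
\pi\le CK^{1+\eta}AB .
\end{equation}
Let $\omega',\Gamma'$ be the restrictions of $\omega,\Gamma$ to the points and hyperplanes that occur in $\Omega'$. Since (R1) does not apply, $|\omega'|\le\pi/(\delta'B)$ and $|\Gamma'|\le\pi/(\delta'A)$. For $Q'\in\mathcal D_{a_i+l}$ and $W'\in\mathcal D_{b_i+l}$, counting by rows and by columns gives
\[
\delta'B\,\omega'(x\in Q')\le2A_{a_i+l}|\Gamma'|,\qquad\delta'A\,\Gamma'(v\in W')\le2B_{b_i+l}|\omega'|.
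\]
Let $x_Q$ be the center of $Q$. Up to a function of $P$ and a function of $H$, the ratio $\Delta/(Ks)$ equals $\ip{s^{-a_i}(x-x_Q)}{s^{-b_i}(v-v_W)}$. We may therefore apply \eqref{eq:sieve} to
\[
F(\xi)=\iint e^{\mathrm i\xi\Delta/(Ks)}\dd\omega'\dd\Gamma',
\]
with $|\xi|=s^{-l}$, or with $l=0$ when $|\xi|\le1$. By \eqref{eq:good} and \eqref{eq:initial}, for $|\xi|\le K^2$,
\[
|F(\xi)|\lessapprox\frac{\pi^2}{AB}K^{\eta/2}(1+|\xi|)^{-1-\epsilon/2}\lessapprox\pi K^{1+2\eta}(1+|\xi|)^{-1-\epsilon/2}.
\]

Fix a Schwartz function $\varphi\ge\ind_{[-1,1]}$ with $\hat\varphi$ supported on $[-1,1]$, and put
\[
\Phi(T)=T\iint\varphi\Big(\frac{T\Delta}{Ks}\Big)\dd\omega'\dd\Gamma'=c\int\hat\varphi(\xi/T)F(\xi)\dd\xi .
\]
Then $\Phi(K)\ge K\pi$. Since $|\hat\varphi(\xi/K)-\hat\varphi(\xi/K^2)|\le C\min(1,|\xi|/K)$,
\[
|\Phi(K)-\Phi(K^2)|\lessapprox\pi K^{1+2\eta-\epsilon/2}=\pi K^{1-\epsilon/4}.
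\]
So eventually $\Phi(K^2)\ge K\pi/2$, which implies $\pi\le2K\int_{\rm box}\varphi(K\Delta/s)\dd\Pi$. Now sum over the deleted boxes. By the rapid decay of $\varphi$ and \eqref{eq:growth} with $\lambda=2^j/K$, $j\ge0$, the mass removed by (R2) is at most
\[
2N_0K\int\varphi(K\Delta/s)\dd\Pi\le CN_0K^{-\epsilon}p=o(\delta p).
\]

\step4 The final set $\Omega$ thus has mass at least $\delta p/2$. By (R1), its intersection with a type $i$ box, if nonempty, occupies at least $\delta'A_{a_i}/(2A_{a_{i+1}})$ cubes of $\mathcal D_{a_{i+1}}$. By (R2), it occupies more than $K^\eta A_{a_i}/A_{a_{i+1}}$ when $i$ is good.

Grow a tree of depth $I$ from any $(P_0,H_0)\in\Omega$. The children of a pair at depth $i$ are pairs of $\Omega$ in its type $i$ box, one for each occupied cube of $\mathcal D_{a_{i+1}}$. The leaves lie over $\gtrapprox K^{\eta N_0}A_0/A_1$ distinct cubes of $\mathcal D_1$. Since $b_i$ decreases with $i$, the cube $W$ of every box used contains $v_0$. Hence $\Delta(\cdot,H_0)$ changes by at most $Ks+(d-1)s^{a_i+b_i}=dKs$ from a parent to a child.

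Each leaf has $\omega$-mass at least $A_1$ over its cube and within distance $Cs$ of its point. It follows that
\[
\omega\{|\Delta(\cdot,H_0)|\le CIKs\}\gtrapprox K^{\eta N_0}A_0 .
\]
The hyperplanes $H_0$ that occur in $\Omega$ have $\Gamma$-mass at least $\delta p/(4A_0)$. So $p(CIKs)\gtrapprox K^{\eta N_0}p$. As $\eta N_0>d+1$, this contradicts \eqref{eq:growth}.
\end{proof}

\begin{lemma}\label{lem:incidence}
Let $\epsilon\in(0,1)$, $0<h\le r\le1$ and $r'=(3+2\sqrt d)r$. For a Borel function $g:\mathbb H\to[0,1]$, put $b_s(x)=\int g\,\ind\{|\ell_H(x)|\le s\}\dd H$. If $E\subset\B$ has at most one point in each cube of a grid of side $r$, then \eqref{eq:inc} holds with $A=C(d,\epsilon)h^{-\epsilon}$.
\end{lemma}

\begin{proof}
After splitting the sphere into finitely many pieces and rotating, we may assume that $g$ is supported on directions $V=(v,1)/\|(v,1)\|$ with $\|v\|\le1/4$. We may also assume that $E$ is nonempty and that $q=\int g\dd H>0$. Represent $x$ by $P=x/4$, and $(V,t)$ by $(v,t\|(v,1)\|/4)$. Then $|\ell_H|/4\le|\Delta|\le|\ell_H|/2$.

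Let $\omega$ be uniform on $E/4$. Let $\Gamma$ be the image of $g\dd H/q$, rounded to a grid of mesh $ch$ so that $\Delta$ changes by at most $h_1=h/16$. Then
\begin{equation}\label{eq:transfer}
\sum_{x\in E}b_{r'}(x)\le q|E|\,p(r'),\qquad q|E|\,p(h_1)\le\sum_{x\in E}b_{h/2}(x).
\end{equation}
For $s\ge h_1$ we have $\omega^*(s)\le C\max(1,s/r')^d/|E|$ and $\Gamma^*(s)\le Cs^d/q$.

The upper semicontinuous function
\[
\Psi(s)=s^{-1}p(s)\min\{(s/r')^{-\epsilon},(s/r')^{-d}\},\qquad s\ge h_1^{1+\epsilon},
\]
attains its maximum at some $s\le d+2$, because $|\Delta|\le d+2$. If $s\le h_1$, then $\Psi(s)\le Ch^{-1-3\epsilon}p(h_1)$. If $s>h_1$, maximality gives \eqref{eq:growth}, and Lemma \ref{lem:onescale} gives $\Psi(s)\le Ch^{-3\epsilon}(h^3q|E|)^{-1/2}$. In both cases $p(r')/r'=\Psi(r')\le\Psi(s)$. Substitute into \eqref{eq:transfer}, use $q\le2$, and replace $\epsilon$ by $\epsilon/3$.
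\end{proof}

\end{document}
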